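# Critical Rhythmogenesis Clusters Neurons by Their Tuning in a Reciprocal Network with Weak Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike timing dependent plasticity (STDP) can hold a delayed excitatory-inhibitory network at the onset of gamma oscillations. Socolovsky and Shamir called this critical rhythmogenesis. Criticality fixes the frequency of the rhythm, but it is only one condition on a whole matrix of synaptic weights. What selects the rest?

We show that the same plasticity clusters the excitatory cells by their stimulus tuning. We assume slow learning, equal reciprocal weights, identically distributed independent noise, and cells that remain above threshold. As the noise vanishes, learning becomes a constrained gradient ascent whose Lagrange multiplier is the covariance of the rhythm. Where the ascent stops, each excitatory cell is wired only to the interneurons whose tuning is closest to its own. Every partition whose tuning curves form a strict fixed point of k-means, with lines as centers, is attracting. Its assemblies become disconnected in the limit, yet their rhythms stay partially coherent, and we compute the coherence exactly. For two assemblies it is set by the most ambiguous cell. Finally, for two interneurons and two groups of cells driven by distinct but sufficiently similar signals, we prove that learning recovers the groups from weak initial weights in almost every positive direction.

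## I. Introduction

Delayed feedback between excitatory cells and inhibitory interneurons is a standard mechanism for gamma oscillations [1]. The rhythm depends on the strength of the feedback, so some process has to set that strength. Socolovsky and Shamir [2] showed that temporally asymmetric STDP can do so. In their two-population model the weights grow while the network is quiet and shrink once it oscillates, and they settle on the bifurcation line.

With many cells this line becomes a surface of high dimension. Every point of it has the same critical frequency, and the plasticity keeps acting after the surface is reached. Here we ask what critical rhythmogenesis learns when the cells respond to different stimuli.

Below we define the learning rule and compute the correlations of a reciprocal network that is driven by weak noise and stays above threshold. We then derive the flow along the bifurcation surface and characterize its stationary states (Theorem 1). Next we find which partitions of the cells are stable and how coherent their rhythms are (Theorem 2), and we follow their development from weak synapses in the case of two groups (Theorem 3). We end by discussing earlier work and the limits of the analysis.

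## II. STDP dynamics

The network has $n$ excitatory cells, indexed by $j$, and $k$ interneurons, indexed by $a,b$, with $2\le k\le n$. We use the pair of rules that produces critical rhythmogenesis in [2]. Inhibitory synapses follow the Hebbian exponential rule, and excitatory synapses follow its anti-Hebbian mirror image.

A pair of spikes with lag $\Delta=t_j-t_a$ then changes both synapses between $a$ and $j$ by the same amount $\lambda K(\Delta)$, where

$$
K(\Delta)=\frac{e^{-\Delta/\tau_+}}{\tau_+}\Theta(\Delta)-\alpha\frac{e^{\Delta/\tau_-}}{\tau_-}\Theta(-\Delta),\qquad 0\le\alpha<1, \tag{1}
$$

and $\Theta$ is the step function. We assume that the two synapses start equal. They remain equal, and one $k\times n$ matrix $W\ge0$ describes both.

As in [2], spikes are independent Poisson processes given the rates $m_E,m_I$, and we take the slow-learning equation as the definition of the synaptic dynamics:

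$$
\dot W_{aj}=\lambda\int K(\Delta)\,\langle m_{I,a}(t)\,m_{E,j}(t+\Delta)\rangle\,d\Delta . \tag{2}
$$

The brackets average the stationary response at fixed $W$ over stimuli and noise. A drift that would make a weight negative is set to zero. The rule has no weight decay, upper bound or normalization.

We write $|\cdot|$ for the Euclidean or Frobenius norm, a dot for the corresponding inner product, and $\|\cdot\|$ for the largest singular value. The signs $\ge,>$ are entrywise, and $\succeq,\succ$ refer to quadratic forms. The letters $c,M$ denote positive constants that may change from line to line.

## III. The delayed excitatory-inhibitory network

In units of the neuronal time constant, the rates obey

$$
\begin{aligned}
\dot m_E&=-m_E+[\,h+\nu\xi(t)-W^Tm_I(t-d)\,]_+,\\
\dot m_I&=-m_I+[\,Wm_E(t-d)\,]_+ .
\end{aligned}\tag{3}
$$

This is a many-cell version of the model in [2], with two changes. First, external input reaches only the excitatory cells. It is a stimulus $h$, drawn with probability $\pi_h$ from a finite set of positive vectors and held long enough for transients to be ignored. We put $C=\langle hh^T\rangle$.

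Second, there is noise. The $\xi_j$ are independent copies of a stationary process with mean zero and $|\xi_j|\le1$, and they are independent of $h$. Their autocorrelation is $\int\Psi(\omega)e^{i\omega\Delta}d\omega$, with $\Psi$ bounded, continuous and positive. Telegraph noise is an example.

We first omit the rectifiers, and return to them in Sec. IV A. The mean responses are

$$
e=Rh,\qquad f=We,\qquad R=(1+W^TW)^{-1}.
$$

As functions of the stimulus, $e_j$ and $f_a$ are the *tuning curves*. Angles between tuning curves refer to the inner product $\langle f_ae_j\rangle$. We call $W$ *active* if $e>0$ for every stimulus.

Each singular value of $W$ acts as the coupling of a separate two-population network. The fixed point is therefore stable for $\|W\|<\sqrt g$, where [1,2]

$$
g=1+\omega_d^2>1,\qquad \omega_d\,d+\arctan\omega_d=\pi/2 .
$$

Let $x=m_E-e$, $y=m_I-f$ and $\chi(\omega)=e^{-i\omega d}/(1+i\omega)$. In the frequency domain $y=\chi Wx$. The spectral matrix of $x$ is $\nu^2F(\omega,W^TW)$, with

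$$
F(\omega,s)=\frac{\Psi(\omega)}{(1+\omega^2)\,|1+s\chi(\omega)^2|^2}. \tag{4}
$$

Near the bifurcation this spectrum concentrates at $\pm\omega_d$.

**Lemma 1.** *For every bounded, continuous, even function $\phi$,*

$$
\lim_{s\uparrow g}\,(g-s)\int\phi(\omega)F(\omega,s)\,d\omega=c_0\,\phi(\omega_d),\qquad c_0=\frac{\pi\Psi(\omega_d)}{d+1/g}.
$$

*Proof.* A real zero of $1+s\chi^2$ requires that $s=1+\omega^2$ and that $\omega d+\arctan\omega$ be an odd multiple of $\pi/2$. For $0\le s\le g$ the only zeros are thus $(\omega,s)=(\pm\omega_d,g)$. Frequencies away from $\pm\omega_d$ make a bounded contribution to the integral.

Near $(\omega_d,g)$, to first order,

$$
1+s\chi^2\simeq (g-s)/g+2i\beta(\omega-\omega_d),\qquad \beta=d+(1+i\omega_d)^{-1}.
$$

Since $\operatorname{Re}\beta=d+1/g>0$, we have $|1+s\chi^2|^2\ge c[(g-s)^2+(\omega-\omega_d)^2]$ there. Substitute $\omega=\omega_d+(g-s)z$ and use dominated convergence, together with $\int|1/g+2i\beta z|^{-2}dz=\pi g/(2\operatorname{Re}\beta)$. The peak at $-\omega_d$ contributes equally. ∎

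## IV. STDP induced flow on the bifurcation surface

### A. The rhythm as a Lagrange multiplier

The mean responses contribute $\lambda(1-\alpha)G$ to Eq. (2), where

$$
G(W)=\langle fe^T\rangle=WRCR=\nabla\Phi,\qquad \Phi(W)=\tfrac12\operatorname{tr}C(1-R). \tag{5}
$$

The function $\Phi=\frac12\langle h\cdot(h-e)\rangle$ measures how much of the input is cancelled by inhibition.

The fluctuations contribute $\lambda\nu^2\int\operatorname{Re}(\hat K\chi)F(\omega,WW^T)\,d\omega\;W$, where $\hat K(\omega)=\int K(\Delta)e^{-i\omega\Delta}d\Delta$. Because $\chi(\omega_d)=-i/\sqrt g$, the value of $\operatorname{Re}(\hat K\chi)$ at $\omega_d$ is $-\kappa/\sqrt g$, with

$$
\kappa=\frac{\omega_d\tau_+}{1+\omega_d^2\tau_+^2}+\alpha\frac{\omega_d\tau_-}{1+\omega_d^2\tau_-^2}>0 .
$$

Define

$$
\epsilon=\frac{c_0\kappa\,\nu^2}{\sqrt g\,(1-\alpha)},\qquad q(s)=-\frac{\sqrt g}{c_0\kappa}\int\operatorname{Re}(\hat K\chi)F(\omega,s)\,d\omega .
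$$

The function $q$ is smooth on $[0,g)$, and by Lemma 1

$$
(g-s)\,q(s)\to1\quad\text{as }s\uparrow g. \tag{6}
$$

In particular $q$ is bounded below. Since $\hat K$ is affine in $\alpha$ and $\kappa$ is bounded away from zero, these estimates and those derived from them are uniform in $\alpha$.

With time in units of $1/[\lambda(1-\alpha)]$, Eq. (2) reads

$$
\dot W=G(W)-\Lambda^\epsilon W+N,\qquad \Lambda^\epsilon=\epsilon\,q(WW^T). \tag{7}
$$

Here $N\ge0$, with $N_{aj}W_{aj}=0$, keeps the weights nonnegative.

We compare Eq. (7) with a *limit flow* on the compact convex set

$$
\mathcal B=\{W\ge0:\ \|W\|\le\sqrt g\}.
$$

Its velocity is the projection of $G$ onto the tangent cone of $\mathcal B$. It contains no parameter of the STDP rule. Projected gradient flows of smooth functions on closed convex sets are well posed, and the function increases at rate $|\dot W|^2$ [3]. Hence their limit points are stationary.

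The normal cone of $\mathcal B$ is the sum of those of the orthant and of the norm ball [4]. It consists of the matrices $\Lambda W-N$ with

$$
\Lambda\succeq0,\qquad \Lambda WW^T=g\Lambda,\qquad N\ge0,\qquad N_{aj}W_{aj}=0. \tag{8}
$$

We call $W\in\mathcal B$ *stationary* if $G(W)=\Lambda W-N$ for such a pair. Equivalently, $G(W)\cdot(V-W)\le0$ for all $V\in\mathcal B$. The word *equilibrium* will refer to Eq. (7).

**Lemma 2.**

*(i) A solution of Eq. (7) that starts with $\|W\|<\sqrt g$ stays in a compact subset of that region, and its limit points are equilibria. For every $V\in\mathcal B$,*

$$
\dot W\cdot(W-V)\le G(W)\cdot(W-V)+M\epsilon . \tag{9}
$$

*On bounded time intervals the solution is within $O(\sqrt\epsilon)$ of the limit flow.*

*(ii) Suppose equilibria $W^\epsilon$ converge to $W$ as $\epsilon\to0$. Then $W$ is stationary. Along a subsequence $\Lambda^\epsilon$ converges to a multiplier $\Lambda$ of $W$, and*

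$$
\begin{aligned}
\frac{\kappa\sqrt g}{1-\alpha}\langle y(t)y(t+\Delta)^T\rangle&\to g\Lambda\cos\omega_d\Delta,\\
\frac{\kappa\sqrt g}{1-\alpha}\langle x(t)x(t+\Delta)^T\rangle&\to W^T\Lambda W\cos\omega_d\Delta .
\end{aligned}\tag{10}
$$

*Proof.* (i) Put $Q(s)=\int_0^sq$. Equation (7) is the projected gradient flow of $\Phi-\frac\epsilon2\operatorname{tr}Q(WW^T)$ on the orthant. By Eq. (6), $Q$ is bounded below and diverges at $g$. This gives the first claim.

Let $(\sigma_l,v_l,w_l)$ be the singular values and vectors of $W$. Then

$$
\Lambda^\epsilon W\cdot(V-W)=\epsilon\sum_l q(\sigma_l^2)\,\sigma_l\,(v_l^TVw_l-\sigma_l).
$$

Terms with $q<0$ are bounded. Each of the others is at most $q(\sigma_l^2)\sigma_l(\sqrt g-\sigma_l)$, which is bounded by Eq. (6). Also $N\cdot(W-V)\le0$. This proves Eq. (9).

The limit flow $W^0$ satisfies Eq. (9) with $\epsilon=0$. Use each solution as the matrix $V$ for the other and add the two inequalities. This gives $\frac d{dt}|W-W^0|^2\le M|W-W^0|^2+M\epsilon$, and Gronwall's inequality applies.

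(ii) At an equilibrium, $\epsilon\sum_lq(\sigma_l^2)\sigma_l^2=G\cdot W^\epsilon$ is bounded, so $\Lambda^\epsilon$ is bounded. Moreover $\Lambda^\epsilon\succeq-M\epsilon$ and $\Lambda^\epsilon(g-W^\epsilon W^{\epsilon T})=O(\epsilon)$. Passing to the limit gives Eq. (8) and stationarity.

Let $\varphi$ be continuous on $[0,g)$ with $(g-s)\varphi(s)\to c_1$. For every $\delta>0$ we have $|\varphi-c_1q|\le\delta|q|+M_\delta$, and the same holds with $sq(s)/g$ in place of $q$. Hence

$$
\epsilon\varphi(W^\epsilon W^{\epsilon T})\to c_1\Lambda,\qquad \epsilon\varphi(W^{\epsilon T}W^\epsilon)\to c_1W^T\Lambda W/g .
$$

By Eq. (4) and Lemma 1, the two covariances are $\nu^2$ times such matrix functions, with $c_1=c_0\cos\omega_d\Delta$. Finally, $\kappa\sqrt g\,\nu^2/(1-\alpha)=g\epsilon/c_0$. ∎

Thus the covariance of the rhythm is the multiplier of the stability constraint.

*The rectifiers.* On a compact set of active weights with $\|W\|<\sqrt g$, the impulse responses of the linear network have uniformly bounded integrals of their absolute values. The noise is bounded, so $|x|,|y|\le M\nu$. For small $\nu$ neither rectifier acts, and the linear response solves Eq. (3) exactly.

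At fixed $\epsilon$, $\nu\to0$ as $\alpha\to1$. The trajectories in Theorems 2 and 3 stay in compact sets of this kind that do not depend on $\alpha$. These theorems therefore hold for the linear network at every $\alpha<1$, and for the rectified network when $1-\alpha$ is small enough, depending on $\epsilon$ and the initial weights.

### B. Stationary states

Let $W$ be active with no zero row, so that $G>0$. Put

$$
p_a=\langle f_a^2\rangle^{1/2},\qquad \ell_j=\max_a G_{aj}/p_a .
$$

An interneuron $a$ attains this maximum exactly when $f_a$ makes the smallest angle with $e_j$. We then say that $a$ is *nearest* to $j$.

**Theorem 1.** *An active $W\in\mathcal B$ with no zero row is stationary if and only if both of the following hold:*

1. *$W_{aj}>0$ only when $a$ is nearest to $j$;*
2. *$W^Tp=g\ell$.*

*In that case every multiplier satisfies $g\Lambda_{aa}=p_a^2$.*

*Proof.* Since $f=We$, we always have $\sum_jW_{aj}G_{aj}=p_a^2$.

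Assume conditions 1 and 2. The first gives $W\ell=p$, and the second then gives $|p|^2=p^TW\ell=g|\ell|^2$. Because $G\le p\ell^T$, every $V\in\mathcal B$ satisfies

$$
G\cdot V\le p^TV\ell\le\sqrt g\,|p||\ell|=|p|^2=G\cdot W .
$$

So $W$ is stationary.

Conversely, let $G=\Lambda W-N$. Let $X_a$ be the columns of $(g\Lambda)^{1/2}$, and put $Y_j=g^{-1}\sum_aW_{aj}X_a$ and $t_j=|Y_j|$. Then $X_a\cdot Y_j=(\Lambda W)_{aj}\ge G_{aj}$, with equality when $W_{aj}>0$. By Eq. (8), $X_a=\sum_jW_{aj}Y_j$. Hence

$$
g\Lambda_{aa}=|X_a|^2=\sum_jW_{aj}G_{aj}=p_a^2,\qquad g|t|^2=\sum_{a,j}W_{aj}\,X_a\cdot Y_j=|p|^2 .
$$

It follows that

$$
|p|^2=\sum_{a,j}W_{aj}\,X_a\cdot Y_j\le p^TWt\le|W^Tp|\,|t|\le\sqrt g\,|p||t|=|p|^2 .
$$

All three inequalities are therefore equalities. The last two give $W^Tp=gt$. The first gives $G_{aj}=p_at_j$ whenever $W_{aj}>0$.

For all $a,j$ we have $0<G_{aj}\le p_at_j$. Thus $t>0$, no column of $W$ vanishes, and $t=\ell$. ∎

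By Eq. (10), the rhythmic power of each interneuron is proportional to its mean square response to the stimuli.

Given a partition of the excitatory cells into nonempty *assemblies* $S_1,\dots,S_k$, let $u_a$ be the positive unit eigenvector of the block of $C$ on $S_a$, extended by zero. The *assembly state* $W^*$ has rows $\sqrt g\,u_a^T$. It satisfies $W^*W^{*T}=g$, so all $k$ modes are critical. On $S_a$,

$$
e=(1-\gamma u_au_a^T)h,\qquad \gamma=g/(1+g). \tag{11}
$$

If no cell has two nearest interneurons, the stationary state in Theorem 1 is an assembly state. Indeed, each column then has one nonzero entry, $W_{aj}=g\ell_j/p_a$, and $W\ell=p$ shows that each row has length $\sqrt g$. So Eq. (11) holds with the normalized row in place of $u_a$. On the support of the row, $G_{aj}=p_a^2W_{aj}/g$, and by Eq. (11) this makes the row an eigenvector of its block of $C$.

Now let $W^*$ be any active assembly state, and let $\mu$ be the eigenvalue of $u_a$. By Eq. (11), the Gram matrix of the tuning curves in $S_a$ has eigenvector $u_a$ with eigenvalue $\mu/(1+g)^2$. It agrees with the block of $C$ on the complement of $u_a$. Its entries are positive, so by the Perron–Frobenius theorem $u_a$ is its leading eigenvector. Therefore

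$$
G_{aj}=\frac{p_a^2}{g}W^*_{aj}\quad(j\in S_a),\qquad z^TCz\le\frac{\mu|z|^2}{(1+g)^2} \tag{12}
$$

for every $z\perp u_a$ supported on $S_a$.

It also follows that $f_a$ spans the least-squares line through the origin for the tuning curves in $S_a$. Condition 1 assigns each curve to its nearest line. These are the two steps of Lloyd's k-means algorithm [5], with lines as centers.

### C. Stable assemblies and their coherence

At an active assembly state, define for $j\in S_b$ the *ambiguity*

$$
r_{aj}=\frac{\cos\angle(f_a,e_j)}{\cos\angle(f_b,e_j)}>0,
$$

and for $a\ne b$ put

$$
\rho_{ab}=\max\Big\{\max_{j\in S_b}r_{aj},\ \max_{j\in S_a}r_{bj}\Big\}.
$$

We call the partition *strict* if every $\rho_{ab}<1$. This says that each cell is strictly nearer to its own interneuron than to any other.

Write $\Lambda=D\Sigma D$ with $D=\operatorname{diag}(p_a/\sqrt g)$. By Eq. (12), for $j\in S_b$,

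$$
(\Lambda W^*-G)_{aj}=(\Sigma_{ab}-r_{aj})\,\frac{p_ap_b}{g}\,W^*_{bj}. \tag{13}
$$

The multipliers of $W^*$ therefore correspond exactly to the set

$$
\mathcal F=\{\Sigma\succeq0:\ \Sigma_{aa}=1,\ \ \Sigma_{ab}\ge\rho_{ab}\text{ for }a\ne b\}. \tag{14}
$$

For a strict partition, $\mathcal F$ contains a positive definite matrix: take all off-diagonal entries equal to $\max\rho_{ab}$. Since $\log\det$ is strictly concave, $\mathcal F$ has a unique element $\Sigma^*$ of largest determinant.

By the *coherence* of two cells of the same type we mean the correlation coefficient of their rate fluctuations.

**Theorem 2.** *Let $W^*$ be an active assembly state.*

*(a) If some $\rho_{ab}>1$, no sequence of equilibria converges to $W^*$ as $\epsilon\to0$.*

*(b) If the partition is strict, there is a ball around $W^*$, independent of $\epsilon$, in which the limit flow converges to $W^*$. For small $\epsilon$, solutions of Eq. (7) that start in this ball remain in it and stay active. They approach the set of equilibria in the ball, all of which are within $O(\sqrt\epsilon)$ of $W^*$.*

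*(c) At these equilibria, as $\epsilon\to0$, the coherence of excitatory cells in $S_a$ and $S_b$ tends to $\Sigma^*_{ab}$, and so does that of interneurons $a$ and $b$. The weights between assemblies are $O(\epsilon)$. For small $\epsilon$, such a weight $W_{aj}$ with $j\in S_b$ is exactly zero unless $r_{aj}=\rho_{ab}=\Sigma^*_{ab}$.*

*(d) For a strict partition with $k=2$, the limiting coherence between the assemblies is $\rho_{12}$, and the total weight between them is of exact order $\epsilon$.*

*Proof.* (a) The set $\mathcal F$ is empty, so $W^*$ is not stationary. Apply Lemma 2(ii).

(b) For $W\in\mathcal B$, split $Z=W-W^*$ into its part $Z_{\rm in}$ within assemblies and its part $Z_{\rm out}\ge0$ between them. Choose the multiplier with all $\Sigma_{ab}=1$. Then $\Lambda W^*\cdot Z\le0$, and by Eq. (13) every entry of $N$ between assemblies is positive. Hence

$$
G(W^*)\cdot Z\le-c|Z_{\rm out}|.
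$$

For weights supported within assemblies, $2\Phi$ is the sum of $w^TCw/(1+|w|^2)$ over the rows $w$. With $w=\sigma u_a+z$ and $z\perp u_a$, this term equals

$$
\frac{\mu\sigma^2}{1+\sigma^2}+\frac{z^TCz}{1+\sigma^2}-\frac{\mu\sigma^2|z|^2}{(1+\sigma^2)^2}+O(|z|^4).
$$

At $\sigma^2=g>1$, the first part has second derivative $2\mu(1-3g)/(1+g)^3<0$. By Eq. (12), the part quadratic in $z$ is at most $\mu|z|^2[1-g(1+g)]/(1+g)^3$. So the Hessian of $\Phi$ is negative definite on the directions $Z_{\rm in}$.

Taylor expansion of $G$ now gives

$$
G(W)\cdot Z\le-c|Z_{\rm out}|-c|Z_{\rm in}|^2+M|Z||Z_{\rm out}|+M|Z|^3 .
$$

In a small closed ball, which we also take to be active, it follows that

$$
G(W)\cdot Z\le-c|Z|^2. \tag{15}
$$

Equation (9) with $V=W^*$ yields $\frac d{dt}|Z|^2\le-c|Z|^2+M\epsilon$. This also holds for the limit flow with $\epsilon=0$. Together with Lemma 2(i), it proves (b). All quantities used depend continuously on the stimuli, so the radius and constants can be kept fixed under small changes of the stimuli.

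(c) Take any sequence of these equilibria $W$ with $\epsilon\to0$. By Lemma 2(ii), we may pass to a subsequence on which $\Lambda^\epsilon\to\Lambda=D\Sigma D$ with $\Sigma\in\mathcal F$. We must show that $\Sigma=\Sigma^*$. Put

$$
P=(g-WW^T)/\epsilon\succ0 .
$$

Since $WW^T\to g$, we have $\epsilon P\to0$, and Eq. (6) gives $P\Lambda^\epsilon\to1$. For $a\ne b$,

$$
P_{ab}=-\epsilon^{-1}\sum_jW_{aj}W_{bj}\le0 . \tag{16}
$$

The weights within assemblies are bounded away from zero. Equation (16) therefore shows that every weight between assemblies is $O(\epsilon|P|)$.

If $j\in S_b$ and $\Sigma_{ab}>r_{aj}$, then $N_{aj}$ has a positive limit by Eq. (13), so $W_{aj}=0$ for small $\epsilon$. Consequently, if $\Sigma_{ab}>\rho_{ab}$, only cells outside $S_a\cup S_b$ contribute to Eq. (16). In that case $P_{ab}=O(\epsilon|P|^2)=o(|P|)$.

Let $\Sigma'\in\mathcal F$ and $\Lambda'=D\Sigma'D$. In $P\cdot(\Lambda'-\Lambda)$ the diagonal terms vanish, the terms with $\Sigma_{ab}=\rho_{ab}$ are nonpositive, and the others are $o(|P|)$. Thus

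$$
P\cdot\Lambda'\le P\cdot\Lambda+o(|P|)=k+o(1)+o(|P|). \tag{17}
$$

Choosing $\Sigma'\succ0$ makes the left side at least $c|P|$, so $P$ is bounded. Then $P\Lambda\to1$, so $\Lambda$ is invertible and $P\to\Lambda^{-1}$.

In the limit, Eq. (17) reads $\Sigma^{-1}\cdot(\Sigma'-\Sigma)\le0$ for all $\Sigma'\in\mathcal F$. This is the optimality condition for the concave function $\log\det$, so $\Sigma=\Sigma^*$. The claims about weights follow from the bounds above, and those about coherence follow from Eq. (10).

(d) Here $\det\Sigma=1-\Sigma_{12}^2$, so $\Sigma^*_{12}=\rho_{12}>0$. Then $P_{12}\to(\Lambda^{-1})_{12}<0$, and Eq. (16) gives the order of the weights. ∎

Suppose that $k=2$ and that one cell is more ambiguous than all others. The two assemblies are then joined by a single reciprocal pair of synapses, on that cell. Its strength tends to zero, while the coherence it sustains tends to the ambiguity of the cell. Removing that pair leaves two independent networks, whose coherence is zero.

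### D. Development from weak synapses

We call the stimuli *grouped* if $h_j=\theta_j\zeta_a$ for $j\in S_a$. Here the $\theta_j>0$ are fixed gains, and the signals $\zeta_1,\dots,\zeta_k$ are positive, linearly independent functions of the stimulus.

At the corresponding assembly state $W^*$, Eq. (11) gives $e=h/(1+g)$. So $W^*$ is active, and it is strict because $\rho_{ab}=\cos\angle(\zeta_a,\zeta_b)<1$. Both properties persist under small changes of the stimuli.

Let $\mu_1>\mu_2$ be the two largest eigenvalues of $C$, and let $u>0$ be its leading unit eigenvector.

**Theorem 3.**

*(a) For grouped stimuli, and for all sufficiently small perturbations of them, the assembly state of the groups is the only global maximizer of $\Phi$ on $\mathcal B$, up to relabeling the interneurons.*

*(b) Let $k=2$ and let the stimuli be grouped, with signals similar enough that*

$$
g^2\mu_2<\pi_hh_j^2\quad\text{for all }h,j. \tag{18}
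$$

*Let $V>0$ satisfy $\det(VCV^T)\ne0$, as almost every $V$ does. For all small $\eta>0$, the limit flow started at $\eta V$ stays active. It first comes within $o(1)$, as $\eta\to0$, of the state with one critical mode,*

$$
W^s=\sqrt g\,vu^T,\qquad v=Vu/|Vu|,
$$

*and then converges to $W^*$, up to relabeling.*

*For each such $\eta$, the solution of Eq. (7) from $\eta V$ stays active and enters the ball of Theorem 2, provided $\epsilon$ is small enough. This last conclusion persists under sufficiently small perturbations of the stimuli.*

*Proof.* Put $T=R-(1+g)^{-1}$. On $\mathcal B$,

$$
0\preceq T\preceq\gamma,\qquad 2\Phi=\gamma\operatorname{tr}C-\operatorname{tr}CT. \tag{19}
$$

(a) For grouped stimuli, the range of $C$ is spanned by $u_1,\dots,u_k$. By Eq. (19), $\Phi$ is maximal exactly when $W^TW=g$ on this range. Since $W$ has $k$ rows, this forces $W=OW^*$ with $O$ orthogonal. Nonnegativity makes $O$ a permutation.

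For slightly perturbed stimuli, compactness places every maximizer in one of the balls of Theorem 2. A maximizer is stationary, and by Eq. (15) the only stationary point in such a ball is its center.

(b) Put $\Phi_1=\Phi(W^s)=\gamma\mu_1/2$ and $A=(1+WW^T)^{-1}$. Using $WR=AW$ and $R=1-W^TAW$, the limit flow becomes

$$
\dot W=AWC-LW+N,\qquad L=\Lambda+AWCW^TA\succeq0 . \tag{20}
$$

*Step 1: states with $\Phi\ge\Phi_1$ are active.* By Eq. (19), $\operatorname{tr}CT\le\gamma\mu_2$. Hence $\pi_h|Th|^2\le\operatorname{tr}CT^2\le\gamma^2\mu_2$. By Eq. (18), $e=h/(1+g)+Th$ is positive.

*Step 2: a stationary state with $\Phi>\Phi_1$ is $W^*$.* We have $2\Phi=\operatorname{tr}(C^{1/2}W^TAWC^{1/2})$. If $WCW^T$ were singular, this matrix would have rank at most one and norm at most $\gamma\mu_1$, giving $\Phi\le\Phi_1$. So $WCW^T\succ0$ and $L\succ0$.

By Eq. (20), column $j$ of $W$ is then the unique minimizer of $\frac12w^TLw-w^T(AWC)_{\cdot j}$ over $w\ge0$. Within a group the columns of $C$ are proportional to $\theta_j$, so the columns of $W$ are too. Each row of $W$ is thus a nonnegative combination of $u_1$ and $u_2$.

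The $2\times2$ matrix $NW^T=g\Lambda-AWCW^TA$ is symmetric with zero diagonal. If a row of $W$ were entirely positive, that row of $N$ would vanish, and so would $NW^T$. Then $\Lambda\succ0$ and $WW^T=g$. This is impossible, since a positive row is not orthogonal to any nonzero nonnegative row.

The two rows are therefore supported on different groups, and $WW^T$ is diagonal. Since $g\Lambda_{aa}=(AWCW^TA)_{aa}>0$, Eq. (8) gives each row length $\sqrt g$.

*Step 3: the flow approaches $W^s$.* Normalize $|V|=1$. Let $W'$ be the solution from $\eta Vuu^T$. It has the form $\sigma(t)vu^T$, with $\dot\sigma=\mu_1\sigma/(1+\sigma^2)^2$ until it stops at $W^s$. Along this path $e$ decreases to its value at $W^s$, so the path is active by Step 1.

Fix $\delta<1$ so small that every $|W|\le\delta$ is active. In this region positive weights increase and $\dot W=G$. Since $|G|\le\mu_1|W|$, both solutions have norm at most $\eta e^{\mu_1t}$ up to the time $t_\eta$ at which $\eta e^{\mu_1t_\eta}=\delta$.

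The derivative of $G(W)-WC$ is $O(|W|^2)$. By variation of constants, $E(t)=|W-W'|/(\eta e^{\mu_1t})$ satisfies

$$
E(t)\le e^{-(\mu_1-\mu_2)t}+M\int_0^t\eta^2e^{2\mu_1s}E(s)\,ds,\qquad t\le t_\eta .
$$

Gronwall's inequality gives $E(t_\eta)=O(e^{-(\mu_1-\mu_2)t_\eta})\to0$.

From $\dot\sigma/\sigma\ge\mu_1(1-2\sigma^2)$ we get $\sigma(t_\eta)\ge\delta|Vu|e^{-\delta^2}$. So $W'$ reaches $W^s$ after a further time that is bounded independently of $\eta$. By continuous dependence, $W$ stays within $o(1)$ of $W'$ during this time. In particular it stays positive and active.

*Step 4: the flow passes the level $\Phi_1$.* We use the nonsmooth Łojasiewicz inequality [6, Theorem 3.1]. Let $H$ be a subanalytic function that is continuous on its closed domain, and let $x_0$ be a critical point. The inequality states that near $x_0$,

$$
|H-H(x_0)|^\vartheta\le M\operatorname{dist}(0,\partial H)\quad\text{for some }\vartheta\in[0,1).
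$$

Apply it to the semialgebraic function $-\Phi$ with domain $\mathcal B$, for which the distance is $|\dot W|$. Near $W^s$, while $\Phi<\Phi_1$,

$$
-\frac d{dt}(\Phi_1-\Phi)^{1-\vartheta}\ge c|\dot W| .
$$

Hence, as long as $\Phi\le\Phi_1$, the solution travels only a further distance $o(1)$. It remains positive, active and close to $W^s$.

Suppose that $\Phi\le\Phi_1$ forever. Then $N=0$ at all times, and the smaller singular value $\sigma_2$ of $W$ stays below $\sqrt g$. Let $\Pi$ be the projection onto $\ker C$. By Eq. (20), $\frac d{dt}W\Pi=-LW\Pi$, so $|W\Pi|\le\eta$.

Because $VCV^T$ is nonsingular, we can fix $t_0$ with $\sigma_2(Ve^{Ct_0})>2$. As $\eta\to0$ we have $W(t_0)/\eta\to Ve^{Ct_0}$, so $\sigma_2\ge2\eta$ at time $t_0$.

By Eq. (8), $\Lambda$ annihilates the left singular vector of $\sigma_2$. With $w$ the corresponding right singular vector, for almost every later time

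$$
\dot\sigma_2=\frac{\sigma_2\,w^TCw}{(1+\sigma_2^2)^2}\ge0 .
$$

Therefore $|\Pi w|\le|W\Pi|/\sigma_2\le\frac12$ and $w^TCw\ge\frac34\mu_2$. So $\sigma_2$ grows exponentially, which is a contradiction.

Thus $\Phi$ eventually exceeds $\Phi_1$. The flow stays active by Step 1, and it converges to $W^*$ by Step 2 and Theorem 2(b). It enters the interior of the ball in finite time. Lemma 2(i) and continuous dependence on the stimuli give the last two claims. ∎

## V. Discussion

The idea that plasticity can hold a network near an instability goes back at least to Bienenstock and Lehmann [7]. Magnasco, Piro and Cecchi [8] made many modes critical at once, in a network that they describe as constantly forgetting. Socolovsky and Shamir [2] obtained a robust frequency from STDP, working with two mean weights and a constant input. In the setting studied here, their rule also stores the structure of the input. The robustness they found for the frequency extends to the partition and to the coherence, since neither limit depends on $\tau_\pm$ or $\alpha$.

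Earlier models form tuning-specific inhibition or assemblies with the help of explicit homeostatic or competitive terms [9–12]. The closest is Seung's network [9], which also has equal nonnegative reciprocal weights. There the synapses act as Lagrange multipliers for a constraint on activity. Here the activity is the multiplier for a constraint on the synapses, and the competition comes from the rhythm alone. Pehlevan and Chklovskii [13] derived a network that clusters stimuli from a chosen objective. We started from a given spike-timing rule, and the objects it clusters are cells.

Several ingredients are borrowed. Computing the STDP drift by linear response is standard [14]. Nonnegative matrices with orthonormal rows are known to encode weighted spherical k-means [15], although here orthogonality is an outcome of learning. That logarithmic barriers select the analytic center of a set of multipliers is familiar in optimization [16], and it motivates Theorem 2(c). The program defining $\Sigma^*$ is the one that gives the Gaussian maximum likelihood covariance under total positivity [17,18]. In our network, the nonpositive off-diagonal entries of its inverse are realized by the residual synapses between assemblies, through Eq. (16).

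Theorem 1 agrees qualitatively with the observation that interneurons are most strongly connected to similarly tuned pyramidal cells [19]. Theorem 2 adds a prediction. The gamma coherence of two assemblies should follow their most ambiguous cell, and should approach one as that cell approaches the boundary between them.

The analysis has limits. We assumed slow learning and exactly mirrored rules, and we did not treat unequal noise levels, silent cells or connections within a population. For the rectified network, potentiation and depression must be nearly balanced. Theorem 1 allows stationary states in which a cell is tied between several interneurons, and we have not classified their stability. Convergence from weak synapses is proved only for two groups under Eq. (18). For more groups we show that the grouped partition is attracting and globally optimal, but learning may end in another local optimum, as k-means can.

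## References

1. A. Roxin, N. Brunel and D. Hansel, Rate models with delays and the dynamics of large networks of spiking neurons, *Prog. Theor. Phys. Suppl.* 161, 68 (2006).
2. G. Socolovsky and M. Shamir, Robust rhythmogenesis in the gamma band via spike timing dependent plasticity, arXiv:2007.14127.
3. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert* (North-Holland, 1973).
4. G. A. Watson, Characterization of the subdifferential of some matrix norms, *Linear Algebra Appl.* 170, 33 (1992).
5. S. P. Lloyd, Least squares quantization in PCM, *IEEE Trans. Inf. Theory* 28, 129 (1982).
6. J. Bolte, A. Daniilidis and A. Lewis, The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, *SIAM J. Optim.* 17, 1205 (2007).
7. E. Bienenstock and D. Lehmann, Covariance plasticity and regulated criticality, arXiv:cs/0202034.
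8. M. O. Magnasco, O. Piro and G. A. Cecchi, Dynamical and statistical criticality in a model of neural tissue, arXiv:0808.3996.
9. H. S. Seung, Unsupervised learning by a nonlinear network with Hebbian excitatory and anti-Hebbian inhibitory neurons, arXiv:1812.11581, and its companion, arXiv:1812.11937.
10. O. Mackwood, L. B. Naumann and H. Sprekeler, Learning excitatory-inhibitory neuronal assemblies in recurrent networks, *eLife* 10, e59715 (2021).
11. F. Lagzi and A. Fairhall, Tuned inhibitory firing rate and connection weights as emergent network properties, bioRxiv 2022.04.12.488114.
12. N. Ravid Tannenbaum and Y. Burak, Shaping neural circuits by high order synaptic interactions, arXiv:1605.03005.
13. C. Pehlevan and D. B. Chklovskii, A Hebbian/anti-Hebbian network derived from online non-negative matrix factorization can cluster and discover sparse features, arXiv:1503.00680.
14. G. K. Ocker, A. Litwin-Kumar and B. Doiron, Self-organization of microcircuits in networks of neurons with plastic synapses, arXiv:1411.3956.
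15. F. Pompili, N. Gillis, P.-A. Absil and F. Glineur, Two algorithms for orthogonal nonnegative matrix factorization with application to clustering, arXiv:1201.0901.
16. S. J. Wright and D. Orban, Properties of the log-barrier function on degenerate nonlinear programs, *Math. Oper. Res.* 27, 585 (2002).
17. M. Slawski and M. Hein, Estimation of positive definite M-matrices and structure learning for attractive Gaussian Markov random fields, *Linear Algebra Appl.* 473, 145 (2015).
18. S. Lauritzen, C. Uhler and P. Zwiernik, Maximum likelihood estimation in Gaussian models under total positivity, arXiv:1702.04031.
19. P. Znamenskiy et al., Functional selectivity and specific connectivity of inhibitory neurons in primary visual cortex, bioRxiv 294835 (2018).
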